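# An Exact Linear-Query Count for the Heavy-Tailed Adaptation Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Median-of-means bandit policies adapt to an unknown moment order by using a number of blocks that diverges with the horizon. We determine how far this number can be reduced. A policy knows the horizon $T$ and sees its rewards only through linear queries, which it may choose adaptively. For every moment order in $(1,2]$, it must pull each suboptimal arm at most $T^{\rho+o(1)}$ times in expectation, uniformly for a given moment bound and gap. On $K$-armed instances with finite $p$th moments and a unique best arm, the best guarantee on the limiting expected number of queries is exactly

$$K-1+\left\lceil \frac{1-\rho}{\rho}\cdot\frac{p}{p-1}\right\rceil .$$

One parameter-free policy attains this count for all $p\in(1,2]$. For $\rho\le 2/3$ it also attains the worst-case exponents of the adaptation frontier. The lower bound allows arbitrary adaptive pulls and queries, and for two arms it needs no uniformity. We also find the exact count when the order is known. As $\rho\to0$, it is smaller by the factor $p+1$.

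## 1 Introduction

Suppose that every arm of a stochastic bandit satisfies $\mathbb E|X|^p\le u$, with $p\in(1,2]$ and $u>0$ both unknown. Dewasurendra (2026) shows that for each $\rho\le2/3$ a single policy, ForceMoM, has fixed-instance regret $O(T^\rho)$ and worst-case regret $u^{1/p}T^{1-\rho(p-1)/p+o(1)}$ at every order. These exponents meet the unknown-scale lower tradeoff. Genalti and Metelli (2026) reach the same frontier with a known horizon.

ForceMoM makes each decision from a few block means per arm. Its adaptation to $p$ rests on letting their number diverge, however slowly. This raises two questions. Must the number diverge, even if block means are replaced by the best possible linear statistics? And does the unknown order remain free when these statistics are counted?

We answer both for a known horizon and a fixed number of arms. Suppose the policy must have regret exponent $\rho$ at every order that is at least $s$, uniformly for a given moment bound and gap. The value $s=1$ means that nothing is known, and $s=p$ means that the order is known. On instances of order $p$ with a unique best arm, the optimal limiting expected number of linear queries is

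$$\boxed{\,K-1+r^*,\qquad r^*=\left\lceil\frac{(1/\rho-s)_+}{s-1/p}\right\rceil .\,}\tag{1}$$

The count is finite at each order, but for $s=1$ it is unbounded as $p\downarrow1$. At $\rho=2/3$, a parameter-free policy needs exactly $K$ queries under finite variance.

Table 1: Linear statistics behind the choice of a leader when $p$ and $u$ are unknown. The last two rows use the criteria of Section 2.

| Method | Horizon | Number of statistics |
|---|---|---|
| AdaR-ETC (Genalti and Metelli, 2026) | known | of order $K\log(KT)$ |
| ForceMoM (Dewasurendra, 2026) | anytime | $Kq$, with $q\to\infty$ slowly |
| CheckMoM (Theorem 2) | known | $K-1+r^*$ |
| Any policy (Theorem 3) | known | at least $K-1+r^*$ |

**Algorithmic idea.** After $n\asymp T^\rho$ pulls of each arm, $K-1$ queries identify the largest sample mean. The policy then checks this leader by querying random combinations of the residuals. On an instance of order $p$, the answers are of size about $n^{-(p-1)/p}$. A few outlying blocks can carry a wrong leader through $r$ such checks only if there are at least $r+1$ of them and they nearly cancel in every check. This has probability about

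$$n^{-(s-1)(r+1)}\cdot n^{-r(p-1)/p}.$$

Requiring it to be at most $n/T$ gives (1). Most of the paper shows that no adaptive linear queries can improve this exponent.

**Contributions.**

- We give a policy that keeps the frontier exponents and attains (1) for all admissible $p$ at once.
- We prove the matching lower bound for every policy. If regret is only required instance by instance, we prove the bound $1+r^*$, which is still exact for two arms.
- We show that logarithmic regret under a known variance bound needs $\Omega(\log T)$ queries.

## 2 Setting and Query Criteria

Fix $K\ge2$. The rewards $X_{i1},X_{i2},\dots$ of arm $i$ have law $\nu_i$ and mean $\mu_i$, and all rewards are independent. Write $\Delta_i=\max_j\mu_j-\mu_i$. If $T_i$ is the number of pulls of arm $i$ by the horizon, the regret is $R_T(\nu)=\sum_i\Delta_i\mathbb E_\nu T_i$. Let $\mathcal H_{p,u}$ contain the instances whose $p$th absolute moments are at most $u$. Put $\mathcal H_p=\bigcup_u\mathcal H_{p,u}$ and $\gamma_p=(p-1)/p$.

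A policy is told $T$ but is not shown its rewards. After any round it may make *queries*. A query names real coefficients $a_{ij}$ on the pulls already made and returns $\sum a_{ij}X_{ij}$ exactly. All decisions are measurable functions of a random seed and the earlier answers. Querying every reward gives the usual bandit problem.

Let $Q_T$ be the number of queries. The *query count at order $p$* is

$$Q(p)=\sup_\nu\ \limsup_{T\to\infty}\ \mathbb E_\nu Q_T,$$

where $\nu$ ranges over the instances of $\mathcal H_p$ with a unique best arm.

For $s\in[1,2]$, the admissible orders are $\mathcal P_s=[s,2]\setminus\{1\}$. Fix $\rho\in(0,1)$. A policy has *uniform exponent $\rho$ on $\mathcal P_s$* if, for all $p\in\mathcal P_s$ and $u,\Delta>0$,

$$\sup\{\mathbb E_\nu T_i:\ \nu\in\mathcal H_{p,u},\ \Delta_i\ge\Delta\}\le T^{\rho+o(1)}.\tag{2}$$

The fixed-instance proof for ForceMoM gives a guarantee of this form. A policy has *pointwise exponent $\rho$ on $\mathcal P_s$* if $R_T(\nu)\le T^{\rho+o(1)}$ for each fixed $\nu\in\mathcal H_p$ and $p\in\mathcal P_s$. This is a weaker requirement.

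For $p\in\mathcal P_s$, the number $r^*$ in (1) is the least integer $r\ge0$ such that

$$\rho\{1+(s-1)(r+1)+\gamma_pr\}\ge1.\tag{3}$$

In particular, $r^*=0$ exactly when $\rho s\ge1$.

## 3 A Checked Empirical Leader

Let $n=\lceil(T/K)^\rho\rceil$ and let $q\ge3$ be odd. Pull each arm $n$ times and form $q$ disjoint blocks of length $\lfloor n/q\rfloor$. Let $Y$ be the $K\times q$ array of block means, which the policy has not yet seen. Write $\bar Y_i$ for its row means and $\Pi$ for the orthogonal projection that subtracts the mean of each row. Norms of arrays are entrywise.

Draw independent standard Gaussian arrays $G_1,\dots,G_{q-1}$, conditioned on the following event. For each $1\le r<q$ and each array $x$ with at most $r$ nonzero entries,

$$\max_{k\le r}|\langle G_k,\Pi x\rangle|\ge\kappa\|x\|_\infty,\qquad\|\Pi G_r\|_1\le1/\kappa.\tag{4}$$

Here $\kappa=\kappa(K,q)\in(0,1]$ is chosen so that this event has probability at least $1/2$. Such a choice exists. The map $\Pi$ is injective on arrays supported on any given $r<q$ entries, so each of the finitely many $r\times r$ systems in (4) is almost surely nonsingular.

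Let $q=q_T\to\infty$ slowly enough that $q\le\log\log T$ and $\kappa\ge1/\log T$ for large $T$. Define the tolerances

$$\varepsilon_r=\min\left\{\frac\kappa4,\ (\log T)^2\left(\frac{n^{1+(s-1)(r+1)}}{T}\right)^{1/r}\right\}.$$

After exploring, CheckMoM selects an arm as follows and plays it until the horizon.

1. Query $\bar Y_i-\bar Y_K$ for all $i<K$. Let $J$ have the largest row mean, and let $\widehat\Delta$ be its lead over the second largest. If $\rho s\ge1$, select $J$.
2. Otherwise, for $r=1,\dots,q-1$, query $z_r=\langle G_r,\Pi Y\rangle$. *Check $r$ passes* if $\max_{k\le r}|z_k|<\varepsilon_r\widehat\Delta$. Select $J$ at the first check that passes.
3. If none passes, query every entry of $Y$ and select the arm $J'$ with the largest row median.

The only inputs are $K,T,\rho$ and $s$. In the analysis, $J'$ and all checks are defined whether or not the policy reaches them.

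### 3.1 A bound on false acceptance

Let $e_{ib}=Y_{ib}-\mu_i$ be the independent block errors. We use Lemmas 1 and 8 of Dewasurendra (2026). On $\mathcal H_{p,u}$, when $2\log(2K)\le q\le n$, they give

$$\mathbb E|e_{ib}|^p\le16u(q/n)^{p-1},\tag{5}$$

and, for the row medians $\widehat\mu_i$,

$$\Pr\{|\widehat\mu_i-\mu_i|>x\}\le\left(\frac{64u(q/n)^{p-1}}{x^p}\right)^{(q+1)/2},\qquad\mathbb E\max_i|\widehat\mu_i-\mu_i|\le Cu^{1/p}(q/n)^{\gamma_p}.\tag{6}$$

By (5) and the inequality of von Bahr and Esseen (1965), the row means satisfy $\mathbb E|\bar e_i|^p\le32un^{1-p}$.

**Lemma 1** (False acceptance). *Fix $Y$ with $J\ne J'$ and $\Delta_J>0$. Check $r$ passes with probability at most $2(2\varepsilon_r)^r$. It cannot pass unless at least $r+1$ entries of $e$ have absolute value at least $\kappa^2\Delta_J/4$.*

*Proof.* We may assume $\widehat\Delta>0$. If every entry of $Y$ were at distance less than $\widehat\Delta/2$ from its row mean, then $J'=J$. Hence $\|\Pi Y\|_2\ge\widehat\Delta/2$. Before conditioning on (4), the $z_k$ are independent centered Gaussians with standard deviation $\|\Pi Y\|_2$. Each meets the tolerance with probability at most $4\varepsilon_r/\sqrt{2\pi}\le2\varepsilon_r$. Conditioning at most doubles the joint probability.

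For an optimal arm $i_*$ we have $\bar e_J-\bar e_{i_*}\ge\widehat\Delta+\Delta_J$, so $2\|e\|_\infty\ge\widehat\Delta+\Delta_J$. Let $h$ be the $(r+1)$th largest absolute entry of $e$. Split $e$ into its $r$ largest entries and the rest. Since $\Pi Y=\Pi e$, a passed check and (4) give

$$\kappa\|e\|_\infty\le\varepsilon_r\widehat\Delta+h/\kappa\le\kappa\|e\|_\infty/2+h/\kappa.$$

Thus $h\ge\kappa^2\|e\|_\infty/2\ge\kappa^2\Delta_J/4$. □

## 4 Regret and Query Count

**Theorem 2** (Upper bound). *Fix $K\ge2$, $\rho\in(0,1)$ and $s\in[1,2]$.*

*(a) For all large $T$, simultaneously for all $p\in(1,2]$ and $u>0$, CheckMoM satisfies*

$$\sup_{\nu\in\mathcal H_{p,u}}R_T(\nu)\le Cu^{1/p}\left\{Kn+Tn^{-\gamma_p}\left(q^{\gamma_p}+K^{1/p}\right)\right\},$$

*where $C$ is universal.*

*(b) It has uniform exponent $\rho$ on $\mathcal P_s$. For $p>s$, the supremum in (2) is at most $(1+o(1))n$.*

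*(c) It has $Q(p)\le K-1+r^*$ for every $p\in\mathcal P_s$.*

*Proof.* (a) Exploration costs at most $2u^{1/p}Kn$. The selected arm is $J$ or $J'$, so its gap is at most $2\max_i|\bar e_i|+2\max_i|\widehat\mu_i-\mu_i|$. The first maximum has expectation at most $(32Kun^{1-p})^{1/p}$. The second is bounded by (6).

(b) Let $\Delta_i\ge\Delta$. Constants now depend only on $K,p,u,\Delta$. If $\rho s\ge1$, then $T\le Kn^s$, and Markov's inequality gives $T\Pr\{J=i\}\le CTn^{1-p}\le CKn^{1+s-p}$. This proves the claim in that case.

Otherwise, (6) and $q\to\infty$ give $\Pr\{J'=i\}=o(1/T)$. By Lemma 1, (5), and a union bound over sets of $r+1$ blocks,

$$\begin{aligned}\Pr\{J=i\ne J',\ \text{check }r\text{ passes}\}&\le2(2\varepsilon_r)^r\left(Cq^p\kappa^{-2p}n^{1-p}\right)^{r+1}\\&\le\frac nT\left(C(\log T)^7n^{s-p}\right)^{r+1}.\end{aligned}$$

The sum over $r<q\le\log\log T$ is at most $(n/T)T^{o(1)}$ if $p=s$, and is $o(n/T)$ if $p>s$. Multiply by $T$ and add the $n$ exploration pulls.

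(c) The case $r^*=0$ is immediate. Let $r=r^*\ge1$. From (3) and $T\le Kn^{1/\rho}$, we get $\varepsilon_r\ge K^{-1}(\log T)^2n^{-\gamma_p}$ for large $T$.

Fix an instance with a unique best arm and smallest positive gap $\Delta$. If $\|e\|_\infty\le\Delta/4$, then $\widehat\Delta\ge\Delta/2$. Also $|z_k|\le\|e\|_\infty\log T$ by (4). For large $T$, check $r$ therefore passes whenever

$$\|e\|_\infty<\frac{\Delta\,n^{-\gamma_p}\log T}{2K}.$$

By (5), this fails with probability $O(q^2/\log T)$. The policy never makes more than $3Kq$ queries, so $\mathbb EQ_T\le K-1+r+O(q^3/\log T)$. □

## 5 The Lower Bound and the Exact Count

The converse does not assume any worst-case regret guarantee.

**Theorem 3** (Lower bound). *Fix $K\ge2$, $\rho\in(0,1)$, $s\in[1,2]$ and $p\in\mathcal P_s$.*

*(a) Every policy with uniform exponent $\rho$ on $\mathcal P_s$ has $Q(p)\ge K-1+r^*$.*

*(b) Every policy with pointwise exponent $\rho$ on $\mathcal P_s$ has $Q(p)\ge1+r^*$.*

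The hard rewards are Gaussian with random variances. We show that inflating $r+1$ of the variances can hide the sign of a mean from $K-1+r$ queries, and we bound the likelihood lost in doing so.

### 5.1 Adaptive transcripts

A *query rule* is an $M\times N$ matrix $A(y)$ with orthonormal rows, whose $k$th row depends only on $y_1,\dots,y_{k-1}$ and an independent seed. Applied to $X\in\mathbb R^N$ one row at a time, it produces the *transcript* $y=A(y)X$. Write $\varphi(\cdot\,;\Gamma)$ for the centered Gaussian density with covariance $\Gamma$.

**Lemma 4** (Freezing the queries). *Fix the seed. Let $(\theta,X)$ be jointly Gaussian with $X\sim\mathcal N(m,\Sigma)$ and $\Sigma\succ0$. Put $A=A(y)$ and $\Gamma=A\Sigma A^\top$. The transcript has density $\varphi(y-Am;\Gamma)$. The law of $\theta$ given the transcript is its law given $AX=y$ with $A$ held fixed. If $m=0$, then $\mathbb E\exp(y^\top\Gamma^{-1}y/4)=2^{M/2}$.*

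*Proof.* Given the first $k-1$ answers, row $k$ is a constant. By induction, the conditional density of $y_k$ and the updated law of $(\theta,X)$ are those obtained with the first $k$ rows held fixed. Multiplying these conditional densities gives the stated density. The last expectation equals $2^{M/2}\int\varphi(y;2\Gamma)\,dy$, and the integrand is the transcript density for covariance $2\Sigma$. □

Now take $d$ arms with $n$ rewards each, and put $N=dn$. Let $U$ be the $N\times d$ matrix whose $i$th column indicates the rewards of arm $i$. For $\alpha>1$, a Pareto$(\alpha)$ variable has tail $x^{-\alpha}$ on $x\ge1$. The *null model* $P_0$ is

$$\theta\sim\mathcal N(0,I_d),\qquad X_j=(U\theta)_j+\sigma_jg_j.$$

The $\sigma_j$ are Pareto$(\alpha)$, the $g_j$ are standard Gaussian, and all these variables are independent. Below, products of vectors are coordinatewise, and $d$ and $M$ stay fixed as $N\to\infty$.

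### 5.2 Two facts about subspaces

The first fact says that adaptive queries cannot avoid the null noise. Put

$$L=2N^{1-1/\alpha}(1+\log N)\log^2N.$$

**Lemma 5** (Noise floor). *With $P_0$-probability $1-o(1)$, uniformly over query rules, every $a$ in the row space of $A(y)$ satisfies $\|a\|_1\le L\|\sigma a\|_2$.*

*Proof.* First fix $a$ with $\|a\|_1=1$. Comparison with the harmonic series shows that, for some $m$, there are $m$ coordinates of absolute value at least $1/\{m(1+\log N)\}$. Except with probability $e^{-\log^2N}$, one of the corresponding $\sigma_j$ is at least $(m/\log^2N)^{1/\alpha}$. Then $\|\sigma a\|_2\ge2/L$.

Next fix an $M$-dimensional subspace. Its $\ell_1$ unit sphere has a $1/(LN^2)$-net of size at most $(1+2LN^2)^M$. When $\|\sigma\|_\infty\le N^2$, the bound $2/L$ on the net gives $1/L$ on the sphere. So the probability that $\|\sigma\|_\infty\le N^2$ and the conclusion fails on this subspace is at most $\xi_N=(1+2LN^2)^Me^{-\log^2N}$.

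Finally consider the adaptive subspace. Given $\sigma$ and the seed, the transcript density is at most one, because $\Gamma\succeq I$. By Markov's inequality, both $\|\sigma\|_\infty\le N^2$ and $\|y\|_2\le\|X\|_2\le N^3$ hold except with probability $3/N$. Integrating over $\sigma$ for each fixed $y$ bounds the failure probability by $3/N+(2N^3)^M\xi_N=o(1)$. □

The second fact says that $k$ outliers can disturb $k$ dimensions of any row space. Fix $\beta>1$ and $D_0\ge0$. Let the $\zeta_j$ be independent Pareto$(\beta)$ variables, and put $w_j=\zeta_j\mathbf 1\{\zeta_j>D_0\}$.

**Lemma 6** (Placing outliers). *There are $\eta\in(0,1)$ and $C$, depending only on $M,\beta,D_0$, with the following property. Let $\mathcal R\subseteq\mathbb R^N$ be a subspace of dimension $M$, and let $1\le k\le M$. With probability at least $\eta N^{-(\beta-1)k}$, both of the following hold:*

*(i) $\|wa\|_2\le C\|a\|_1$ on $\mathcal R$;*

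*(ii) $\|wa\|_2\ge\eta\|a\|_1$ on some $k$-dimensional subspace of $\mathcal R$.*

*Proof.* Unit vectors in this proof are taken in the $\ell_1$ norm. Define

$$\tau_j=\max\Big\{1/N,\ \sup_{a\in\mathcal R,\ \|a\|_1=1}|a_j|\Big\}\le1.$$

By Auerbach's lemma, $\mathcal R$ has a basis of unit vectors $b^1,\dots,b^M$ in which every unit vector has coefficients in $[-1,1]$. The supremum above is thus at most $\sum_l|b^l_j|$, and $\sum_j\tau_j\le M+1$.

For a unit vector $a\in\mathcal R$, let $I(a)=\{j:|a_j|\ge\tau_j/(2M+2)\}$. The other coordinates carry at most half of its norm. Since $|a_j|\le\tau_j$, it follows that $\sum_{j\in I(a)}\tau_j\ge1/2$.

Construct *allowed sequences* $(j_1,\dots,j_k)$ recursively. Given $j_1,\dots,j_{l-1}$, fix a unit vector $a^l\in\mathcal R$ that vanishes at those indices, and allow any $j_l\in I(a^l)$. The indices of a sequence are distinct, and

$$\sum_{\text{allowed sequences}}\ \prod_{l\le k}\tau_{j_l}\ge2^{-k}.\tag{7}$$

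Let $D=\max\{D_0,2(M+1)\mathbb E\zeta_1\}$. To each allowed sequence attach the event that $D<\tau_j\zeta_j\le2D$ at each of its indices, while the sum of $\tau_j\zeta_j$ over all other indices is at most $D$. By independence, Markov's inequality and $\tau_j\ge1/N$, its probability is at least

$$\frac12\prod_{l\le k}(1-2^{-\beta})(\tau_{j_l}/D)^\beta\ge\frac12\left(2D^\beta N^{\beta-1}\right)^{-k}\prod_{l\le k}\tau_{j_l}.$$

Events with different index sets are disjoint, and each set arises from at most $k!$ sequences. By (7), their union has the required probability.

On any of these events, $\|wa\|_2\le\|a\|_1\sum_j\tau_j\zeta_j\le(2k+1)D\|a\|_1$, which is (i). The matrix $H=(a^l_{j_m}/\tau_{j_m})_{m,l}$ is triangular. Its entries are at most one in absolute value, and its diagonal entries are at least $1/(2M+2)$ in absolute value. Its least singular value is therefore bounded below in terms of $M$. For $a=\sum_lx_la^l$ we have $\|wa\|_2\ge D\|Hx\|_2$ and $\|a\|_1\le\sqrt k\|x\|_2$. This proves (ii). □

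### 5.3 The change of measure

Let $v_1,\dots,v_N$ be independent copies of a fixed bounded nonnegative variable. For $t$ in the grid $\mathcal T=\{2^{-k}:0\le k\le\lceil\log_2N\rceil\}$, the *alternative model* $P_t$ is

$$\theta\sim\mathcal N(0,I_d),\qquad X_j=(U\theta)_j+\sqrt{\sigma_j^2+v_j+t^2w_j^2}\;g_j,$$

with all ingredients independent. The variables $v_j$ and the cutoff $D_0$ are needed only for Theorem 3(b).

**Proposition 7** (Hiding a sign). *Let $M=d+r$ with $r\ge0$, and let $\delta>0$. There are constants $c,R>0$, independent of $N$ and of the query rule, such that the following holds for large $N$. If an event $\mathcal E$ is determined by the seed and the transcript, and $P_0(\mathcal E)\ge\delta$, then*

$$\sum_{t\in\mathcal T}P_t(\mathcal E,\ \theta\in\Theta)\ge c\,L^{-r}N^{-(\beta-1)(r+1)},\tag{8}$$

*where $\Theta=\{\theta:\|\theta\|_2\le R,\ \max_i\theta_i\ge1\}$. If $d=1$, then $\Theta$ may instead be any fixed interval of positive length, with $c$ depending on it.*

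*Proof.* Write $A=A(y)$ and $B=AU$. Define

$$S_0=A\operatorname{diag}(\sigma^2)A^\top,\qquad S_t=A\operatorname{diag}(\sigma^2+v+t^2w^2)A^\top\quad(t\in\mathcal T),$$

and put $\Gamma_t=BB^\top+S_t$ in both cases. Call a triple $(\text{seed},\sigma,y)$ *good* if $\mathcal E$ holds, the conclusion of Lemma 5 holds, and $y^\top\Gamma_0^{-1}y\le C_1$. By Lemmas 4 and 5, good triples have $P_0$-probability at least $\delta/2$ for a suitable constant $C_1$.

Fix a good triple and any $v$. Fix $w$ satisfying (i) and (ii) of Lemma 6 for the row space of $A$, with $k=r+1$.

*Choice of $t$.* Say that $t\in\mathcal T$ *hides* if every $d$-dimensional subspace of $\mathbb R^M$ contains some $z\ne0$ with

$$z^\top S_tz\ge\eta^2\|B^\top z\|_2^2.$$

For $a=A^\top z$ we have $\|B^\top z\|_2\le\|a\|_1$. Since $d+(r+1)>M$, property (ii) shows that $t=1$ hides. Let $t$ be the smallest grid point that hides.

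*The likelihood.* Property (i) and Lemma 5 give

$$\Gamma_0\preceq\Gamma_t\preceq C(1+t^2L^2)\Gamma_0.$$

If $t$ is the smallest point of the whole grid, then $tL\le L/N\le1$, so $\det\Gamma_t\le C\det\Gamma_0$. Otherwise $t/2$ does not hide. On some $d$-dimensional subspace we then have

$$z^\top S_tz\le4z^\top S_{t/2}z\le4\|B^\top z\|_2^2,$$

and hence $z^\top\Gamma_tz\le5z^\top\Gamma_0z$. By the Courant–Fischer theorem, $d$ eigenvalues of $\Gamma_0^{-1}\Gamma_t$ are at most $5$. The other $r$ are at most $CL^2$. In both cases $\det\Gamma_t\le CL^{2r}\det\Gamma_0$. Since $\Gamma_t^{-1}\preceq\Gamma_0^{-1}$,

$$\varphi(y;\Gamma_t)\ge cL^{-r}\varphi(y;\Gamma_0).\tag{9}$$

*The posterior.* Under $P_t$, given the seed, the variances and $y$, the vector $\theta$ is Gaussian. Its mean is $B^\top\Gamma_t^{-1}y$. Since $BB^\top\preceq\Gamma_t$, this mean has squared norm at most $y^\top\Gamma_t^{-1}y\le C_1$. Its covariance is $(I+F)^{-1}\preceq I$, where $F=B^\top S_t^{-1}B$.

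We claim that $\lambda_{\min}(F)\le\eta^{-2}$. If $F$ is nonsingular, the vectors $z=S_t^{-1}Bx$ form a $d$-dimensional subspace. Because $t$ hides, some $x\ne0$ satisfies

$$x^\top Fx\ge\eta^2x^\top F^2x\ge\eta^2\lambda_{\min}(F)\,x^\top Fx.$$

This proves the claim. Some coordinate of $\theta$ therefore has posterior variance between $1/\{d(1+\eta^{-2})\}$ and $1$, and a bounded posterior mean. It exceeds $1$ with probability at least a constant $c_1>0$. Choose $R$ so that $\|\theta\|_2>R$ has posterior probability at most $c_1/2$. Then $\Theta$ has posterior probability at least $c_1/2$. When $d=1$, the same bounds give constant mass to any fixed interval.

*Integration.* For the fixed triple and these $v,w$, we have shown that

$$\sum_{t\in\mathcal T}\varphi(y;\Gamma_t)\,P_t(\theta\in\Theta\mid\text{seed},\sigma,v,w,y)\ge cL^{-r}\varphi(y;\Gamma_0).$$

Integrate over the laws of $w$ and $v$ with $y$ fixed. Lemma 6 contributes the factor $\eta N^{-(\beta-1)(r+1)}$. Then integrate over good triples, using Lebesgue measure for $y$. By Lemma 4, the result is (8). □

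### 5.4 From transcripts to regret

*Proof of Theorem 3(a).* Put $d=K-1$ and suppose that $Q(p)<d+r^*$. Let $r=r^*-1$ and $M=d+r$.

Assume first that $r\ge0$. Inequality (3) fails at $r$. We can therefore choose $\rho'>\rho$, $\alpha>p$ and $\beta>s$ such that

$$\rho'\{1+(\beta-1)(r+1)+(1-1/\alpha)r\}<1.\tag{10}$$

Choose $p'\in\mathcal P_s$ with $p'<\min\{\alpha,\beta\}$, and let $n=\lceil T^{\rho'}\rceil$. Arm $K$ always pays zero. Given $\theta$, each arm $i\le d$ has i.i.d. rewards with mean $\theta_i$, drawn according to the null or an alternative model.

Let $\mathcal E$ be the event that $Q_T\le M$ and $T_i\le n$ for all $i\le d$. Stop the policy just before it would violate either condition. Until then its queries are linear in $X\in\mathbb R^N$. Orthonormalize them, discard redundant ones, and add further queries to reach exactly $M$. This gives a query rule whose seed and transcript determine $\mathcal E$.

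For each $\theta\in[-2,-1]^d$, the null instance lies in $\mathcal H_p$ and has the unique best arm $K$. Markov's inequality gives

$$\limsup_T\Pr\{Q_T\ge M+1\}\le\frac{Q(p)}{M+1}<1,\qquad\Pr\{T_i>n\}\to0\quad(i\le d).$$

By Fatou's lemma, $\liminf_TP_0(\mathcal E)>0$. Apply Proposition 7 with $v=0$ and $D_0=0$. By (10), there is $\epsilon>0$ such that, for large $T$,

$$\sum_{t\in\mathcal T}P_t(\mathcal E,\ \theta\in\Theta)\ge T^{\rho'-1+\epsilon}.\tag{11}$$

The alternative instances with $\theta\in\Theta$ and $t\le1$ all lie in one class $\mathcal H_{p',u}$ and have $\Delta_K\ge1$. On $\mathcal E$, arm $K$ is pulled at least $T-dn\ge T/2$ times. Since $|\mathcal T|=O(\log T)$, condition (2) bounds the left side of (11) by $T^{\rho-1+o(1)}$. This is a contradiction.

If $r^*=0$, then $M=d-1$. Take any $\rho'\in(\rho,1)$ and $\alpha>p$. As before, $\liminf_TP_0(\mathcal E)>0$. Now $B^\top S_0^{-1}B$ is always singular, so the posterior step of Proposition 7 applies to $P_0$ itself. It gives $P_0(\mathcal E,\ \theta\in\Theta)\ge c$, which again contradicts (2). □

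Part (b) follows from the same proposition and a category argument, given in Appendix A. Combining the two theorems gives the main result.

**Corollary 8** (Exact count). *Fix $K\ge2$, $\rho\in(0,1)$ and $s\in[1,2]$. Among policies with uniform exponent $\rho$ on $\mathcal P_s$, the minimum of $Q(p)$ is (1). CheckMoM attains it for all $p\in\mathcal P_s$ at once. For $K=2$, the same holds among policies with pointwise exponent $\rho$. If $\rho\le2/3$, CheckMoM also has the frontier worst-case exponent $1-\rho\gamma_p$ for every $p\in(1,2]$.*

The last statement follows from Theorem 2(a), since $\rho\le1-\rho\gamma_p$ in that range. Letting $p\downarrow1$ in Theorem 3(b) gives a second consequence.

**Corollary 9** (No fixed budget). *If a policy has pointwise exponent $\rho<1$ on $(1,2]$, then $Q(p)\to\infty$ as $p\downarrow1$. In particular, its number of queries cannot be capped by a constant.*

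Thus no fixed number of linear statistics can replace the diverging block count of ForceMoM. For each fixed $K$ and $p$, the ratio of the counts for $s=1$ and $s=p$ tends to $(p-1/p)/(1-1/p)=p+1$ as $\rho\to0$.

Table 2: Exact query counts for two arms, shown as known order / unknown order.

| $p$ | $\rho=2/3$ | $\rho=1/3$ | $\rho=1/10$ |
|---|---|---|---|
| $2$ | 1 / 2 | 2 / 5 | 7 / 19 |
| $3/2$ | 1 / 3 | 3 / 7 | 12 / 28 |
| $4/3$ | 2 / 3 | 4 / 9 | 16 / 37 |

At a fixed query count, the price of the unknown order is polynomial in $T$. Suppose we require $Q(2)\le K$. The best uniform exponent is then $2/7$ if finite variance is promised, and $2/3$ if the guarantee must cover every order.

The count also grows as $\rho\to0$. Appendix B proves the following statement about logarithmic regret.

**Theorem 10** (Logarithmic regret). *Let $K=2$ and $b<1$. Suppose that a policy has regret $O(T^b)$ on each fixed instance of $\mathcal H_{2,3}$, and regret $O(\log T)$ on $\nu_0=(\mathcal N(-1,1),\delta_0)$. Then $\mathbb E_{\nu_0}Q_T=\Omega(\log T)$.*

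When the moment bound and the gap are known, (6) shows that $O(\log T)$ blocks of constant length give logarithmic regret. Median-of-means then uses the optimal order of linear statistics.

## 6 Related Work and Discussion

**Unknown moments.** Robust estimators entered the heavy-tailed bandit problem with Bubeck et al. (2013). The tradeoff caused by an unknown scale is due to Hadiji and Stoltz (2023) for bounded rewards. The closest works are Dewasurendra (2026) and Genalti and Metelli (2026). Our exploration stage and fallback rule are theirs. Neither work gives a lower bound on the number of statistics. Do and Nguyen (2026) characterize tail conditions that restore the known-parameter rates.

**Limited feedback.** Batched bandits limit the number of times feedback arrives, but each batch reveals all its rewards (Perchet et al., 2016). Jin et al. (2021) count batches in expectation on fixed instances, as we count queries. Lau and Scarlett (2026) and Lau et al. (2026) study one-bit messages for mean estimation and for linear bandits. Our answers have unlimited precision, and the obstruction comes from linearity.

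**Borrowed ideas.** Verification by random linear combinations goes back to Freivalds (1977), and estimation of a norm from them to Alon et al. (1999). The relation between $r$ checks and $r+1$ outliers is an analogue of the bound of Singleton (1964). Lemma 4 is standard for adaptive information under Gaussian measures (Traub et al., 1988). Price and Woodruff (2013) prove lower bounds for adaptive linear queries in sparse recovery. Auerbach bases are used to weight coordinates by Dasgupta et al. (2009), and with heavy-tailed multipliers by Sohler and Woodruff (2011). The step that makes our count exact is the choice of the smallest hiding scale in Proposition 7. It charges the factor $L$ to only $r$ of the $d+r$ queries.

**Scope.** The horizon is known, $K$ is fixed, and the counts are asymptotic. They concern what the policy reads, since its fallback still needs access to all block means. If several arms are optimal, the regret guarantees remain valid but we do not claim a bounded count. Theorem 2(a) retains an arbitrarily slow factor. For $K\ge3$ under the pointwise criterion, the optimum lies between $1+r^*$ and $K-1+r^*$, and we have not determined it.

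## 7 Conclusion

With a known horizon and a unique best arm, the adaptation frontier can be reached from a bounded expected number of linear statistics. Under a gap-uniform guarantee, $K-1$ of them locate the leader and exactly $r^*$ more are needed to check it. An unknown moment order leaves the frontier exponents unchanged, but multiplies the number of checks by a factor that tends to $p+1$ as $\rho\to0$.

## References

Alon, N., Matias, Y., and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1):137–147.

Avron, H. and Boutsidis, C. (2013). Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 34(4):1464–1499.

Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11):7711–7717.

Dasgupta, A., Drineas, P., Harb, B., Kumar, R., and Mahoney, M. W. (2009). Sampling algorithms and coresets for $\ell_p$ regression. *SIAM Journal on Computing*, 38(5):2060–2078.

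Dewasurendra, P. (2026). A sharp adaptation frontier for heavy-tailed bandits with unknown moments. Manuscript.

Do, T. N. and Nguyen, H. D. (2026). Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. *arXiv:2611.12140*.

Freivalds, R. (1977). Probabilistic machines can use less running time. In *IFIP Congress*, pages 839–842.

Genalti, G. and Metelli, A. M. (2026). Parameter-free heavy-tailed bandits. *arXiv:2607.29460*.

Hadiji, H. and Stoltz, G. (2023). Adaptation to the range in $K$-armed bandits. *Journal of Machine Learning Research*, 24(13):1–33.

Jin, T., Xu, P., Xiao, X., and Gu, Q. (2021). Double explore-then-commit: Asymptotic optimality and beyond. In *Conference on Learning Theory*.

Lau, I., McMorrow, D., Jamieson, K., and Scarlett, J. (2026). Batched stochastic linear bandits with 1-bit communication constraints. *arXiv:2605.30976*.

Lau, I. and Scarlett, J. (2026). Order-optimal sequential 1-bit mean estimation in general tail regimes. *arXiv:2604.07796*.

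Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *The Annals of Statistics*, 44(2):660–681.

Price, E. and Woodruff, D. P. (2013). Lower bounds for adaptive sparse recovery. In *ACM-SIAM Symposium on Discrete Algorithms*.

Singleton, R. C. (1964). Maximum distance $q$-nary codes. *IEEE Transactions on Information Theory*, 10(2):116–118.

Sohler, C. and Woodruff, D. P. (2011). Subspace embeddings for the $L_1$-norm with applications. In *ACM Symposium on Theory of Computing*.

Traub, J. F., Wasilkowski, G. W., and Woźniakowski, H. (1988). *Information-Based Complexity*. Academic Press.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics*, 36(1):299–303.

## A Proof of the Pointwise Lower Bound

We prove Theorem 3(b). Suppose that $Q(p)<1+r^*$. Repeat the construction of Section 5.4 with $d=1$ and $M=r^*$. Arm 1 is random, arm $K$ pays zero, and any other arms pay $-1$. Subtracting known constants from the answers again gives a query rule. The proof that $\liminf_TP_0(\mathcal E)>0$ used only fixed instances, so it still applies.

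If $r^*=0$, then $\mathcal E$ depends on the seed alone. The regret is therefore linear when arm 1 pays $1$. Assume from now on that $r^*\ge1$, and choose $\rho',\alpha,\beta,p'$ as in Section 5.4.

Consider pairs $(\theta,\lambda)$, where $\theta\in[1,2]$ and $\lambda$ is a law on $[0,\infty)$ with a finite moment of order $p'/2$. They form a complete metric space under the distance

$$|\theta-\theta'|+\int(1+x^{p'/2})\,d|\lambda-\lambda'|(x).$$

To each pair associate the instance in which arm 1 pays $\theta+\sqrt{\sigma^2+x}\,g$, with $\sigma$, $g$ and $x\sim\lambda$ drawn independently at each pull. This instance lies in $\mathcal H_{p'}$, and its regret is at least $(T-n)\Pr(\mathcal E)$. Hence every pair belongs to one of the sets

$$\mathcal F_k=\{(\theta,\lambda):\ \Pr(\mathcal E)\le kT^{\rho'-1}\text{ for all }T\},\qquad k\in\mathbb N.$$

The reward law depends continuously on $(\theta,\lambda)$ in total variation, so these sets are closed. By Baire's theorem, one of them contains an open ball. Laws with bounded support are dense, so we may assume that its center $(\theta_0,\lambda_0)$ has $\lambda_0$ of bounded support.

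Let $v\sim\lambda_0$. For every $t\le1$, the distance from the law of $v+t^2w^2$ to $\lambda_0$ is at most

$$2\,\mathbb E\left[\{1+(v+\zeta^2)^{p'/2}\}\mathbf 1\{\zeta>D_0\}\right].$$

This tends to zero as $D_0\to\infty$, because $p'<\beta$. Fix a large $D_0$ and a short interval $\Theta\subseteq[1,2]$ containing $\theta_0$. Every alternative instance with $\theta\in\Theta$ then lies in the ball, so

$$\sum_{t\in\mathcal T}P_t(\mathcal E,\ \theta\in\Theta)=O(T^{\rho'-1}\log T).$$

Proposition 7, applied with this $v$, $D_0$ and $\Theta$, gives (11). The two bounds contradict each other. □

## B Proof of the Logarithmic Lower Bound

We use greedy column removal, as in Avron and Boutsidis (2013).

**Lemma 11** (Few columns). *Let $A$ be an $M\times N$ matrix with orthonormal rows, where $2M\le N$, and let $x\in\mathbb R^M$. Some set $S$ of $2M$ columns has full row rank and satisfies $x^\top(A_SA_S^\top)^{-1}x\le(N/M)\|x\|_2^2$.*

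*Proof.* Start with all columns. For the current set $S$, put $G=A_SA_S^\top$, $f=x^\top G^{-1}x$ and $h_j=A_j^\top G^{-1}A_j\le1$. Removing a column with $h_j<1$ preserves the rank and raises $f$ by $(x^\top G^{-1}A_j)^2/(1-h_j)$. Over these columns, the numerators sum to at most $f$ and the denominators sum to $|S|-M$. Some removal therefore multiplies $f$ by at most $1+1/(|S|-M)$. The factors down to $2M$ columns have product $(N-M+1)/(M+1)\le N/M$. □

*Proof of Theorem 10.* Choose $C_0$ so that $N=\lceil C_0\log T\rceil$ satisfies $\Pr_{\nu_0}\{T_1>N\}\le1/4$ for large $T$. Fix a small $\delta\in(0,1/4)$, and put $M=\lceil\delta N\rceil$ and $W=\delta^{-2}$. Suppose that $\mathbb E_{\nu_0}Q_T\le M/4$ for infinitely many $T$. At those horizons, the event $\mathcal E=\{Q_T\le M,\ T_1\le N\}$ has probability at least $1/2$.

Form a query rule as in Section 5.4, and write $x=A(y)\mathbf 1$. Under $\nu_0$, the vector $y+x$ is standard Gaussian. So $\mathcal E$ and $\|y+x\|_2^2\le4M$ hold together with probability at least $1/4$.

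In the alternative $\nu_1$, arm 1 pays $1+\sqrt{1+W\xi}\,g$, where $\xi$ is Bernoulli$(1/W)$. This is a fixed instance of $\mathcal H_{2,3}$. Fix a seed and a transcript in the event above, and take $S$ from Lemma 11. The probability that $\xi_j=1$ exactly on $S$ is at least $W^{-2M}e^{-2N/W}\ge W^{-2M}e^{-M}$.

For this pattern the transcript density at $y$ is $\varphi(y-x;\Gamma)$, where $\Gamma=I+WA_SA_S^\top$. Since $\|x\|_2^2\le N$,

$$\det\Gamma\le(1+W)^M,\qquad x^\top\Gamma^{-1}x\le\frac{N^2}{WM}\le M.$$

Hence $(y-x)^\top\Gamma^{-1}(y-x)\le2\|y+x\|_2^2+8M\le16M$. The null density is at most $(2\pi)^{-M/2}$. Comparing densities gives

$$\Pr_{\nu_1}(\mathcal E)\ge\tfrac14W^{-2M}(1+W)^{-M/2}e^{-9M}\ge\tfrac14e^{-CM\log(1/\delta)},$$

with $C$ universal. For $\delta$ small enough, this is at least $T^{-(1-b)/2}$ at all large horizons under consideration. Then $R_T(\nu_1)\ge(T-N)T^{-(1-b)/2}$ infinitely often, which contradicts $R_T(\nu_1)=O(T^b)$. □
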